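# When the Importance Weights Depend on the Point: Exponential Upper and Lower Bounds for Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling speeds up direct search by choosing weights under which the average curvature of the objective is small. Existing theory uses one set of weights for the whole space. We ask what happens for non-convex functions when good weights exist at every point but change from point to point. Suppose that they give average curvature at most $\Lambda$ and stay within log-determinant divergence $\delta$ of a reference choice. We show that the price is $e^{\Theta(\delta)}$.

The stochastic three points method with Cauchy directions evaluates an $\epsilon$-stationary point within $e^{O(1+\delta)}(1+\Lambda r_0/\epsilon^2)$ expected iterations, where $r_0$ is the initial gap. It uses only comparisons, does not know $\delta$, and needs no Lipschitz gradient. Conversely, every randomized algorithm needs $e^{\Omega(\delta)}$ queries, even if each query reveals all derivatives and the ideal local weights. In particular, if each of $n$ coordinate weights may vary by a factor $1\pm\eta$, the complexity at a fixed accuracy is polynomial in $n$ if and only if $\eta=O(\sqrt{\log n/n})$.

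## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f\in C^2(\mathbb R^n)$ is possibly non-convex and $f_*=\inf f>-\infty$.

Our starting point is the method $\mathtt{STP}_{\mathtt{IS}}$ of Bibi et al. (2020). It draws coordinate $i$ with probability $p_i$ and tries two steps proportional to $\pm e_i/v_i$. If $\partial_{ii}f\le L_i$, its non-convex complexity depends on the $L_i$ only through $\sum_ip_iL_i/v_i^2$. Let $\Sigma=\operatorname{diag}(p_i/v_i^2)$ be the second moment of the search direction. Then this sum is an upper bound on $\operatorname{tr}(\Sigma\nabla^2f(x))$, the curvature that the sampler meets on average. We call $\Sigma$ the *importance weights*.

In the theorems of Bibi et al. the weights are fixed. In their control experiments the weights are refitted at every iteration. This suggests a question: *if good weights exist at every point, but they depend on the point, how hard is the problem?*

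We measure the distance between two choices of weights $A,\Sigma\succ0$ by
$$D(A\|\Sigma)=\operatorname{tr}(\Sigma^{-1}A)-n-\log\det(\Sigma^{-1}A).$$
This is twice the Kullback–Leibler divergence of $\mathcal N(0,A)$ from $\mathcal N(0,\Sigma)$.

**Assumption 1.** There are $\Sigma\succ0$, $\Lambda>0$ and $\delta\ge0$ such that for every $x$ some $A(x)\succ0$ satisfies
$$\operatorname{tr}\big(A(x)\nabla^2f(x)\big)\le\Lambda,\qquad D(A(x)\|\Sigma)\le\delta.\tag{2}$$

No regularity is required of $A(x)$. The Hessian may be unbounded in both directions, since negative curvature may offset positive curvature.

**DFO.** Random search goes back to Matyas (1965). For functions with $L$-Lipschitz gradient, the methods of Nesterov and Spokoiny (2017) and the stochastic three points method (STP) of Bergou, Gorbunov and Richtárik (2020) have complexity $O(nLr_0/\epsilon^2)$.

Later work replaces $nL$ by an effective dimension (Yue et al. 2023; Malladi et al. 2023) or by a bound on the nuclear norm of the Hessian (arXiv:2612.06907). The closest result we know is due to Peng, Tang and Jia (2026). They show that STP needs $O(\Lambda r_0/\epsilon^2)$ evaluations when the positive eigenvalues of the Hessian sum to at most $\Lambda$ on the initial level set. Wherever such a trace bound holds, (2) holds with $\delta=0$. We know of no earlier bound that describes the dependence on $\delta$.

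**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|g\|_\Sigma^2=g^\top\Sigma g$, $t_+=\max\{t,0\}$ and $r_0=f(x_0)-f_*$. A point is *$\epsilon$-stationary* if $\|\nabla f\|_\Sigma\le\epsilon$ there. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^n$. The letters $c,C$ denote positive absolute constants.

> **Algorithm 1: Stochastic Three Points with Cauchy Directions ($\mathtt{STP}_{\mathtt C}$)**
>
> **Initialization.** Choose $x_0\in\mathbb R^n$ and reference weights $\Sigma\succ0$.
>
> **For $k=0,1,2,\dots$**
> 1. Draw independent $Z_k\sim\mathcal N(0,I)$ and $\zeta_k\sim\mathcal N(0,1)$, and set $s_k=\Sigma^{1/2}Z_k/|\zeta_k|$.
> 2. Choose a stepsize $\alpha_k$ and form the trial points $x_k\pm\alpha_ks_k$.
> 3. Let $x_{k+1}$ be a point with the smallest value of $f$ among $x_k$ and the two trial points.

## 2 Paper Overview and Contributions

### 2.1 Coordinate weights

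Replacing $f$ by $f(\Sigma^{1/2}\,\cdot)$ preserves $\Lambda$ and $\delta$. We therefore take $\Sigma=I$ in all proofs and lower bounds.

The case closest to $\mathtt{STP}_{\mathtt{IS}}$ is $A(x)=\operatorname{diag}(a_i(x))$ with $|a_i(x)-1|\le\eta\le\frac12$. Such weights with average curvature at most $\Lambda$ exist exactly when
$$\sum_{i=1}^n\partial_{ii}f(x)-\eta\sum_{i=1}^n|\partial_{ii}f(x)|\le\Lambda\qquad\text{for all }x.\tag{3}$$
The best choice is $a_i(x)=1-\eta\operatorname{sign}\partial_{ii}f(x)$. Since
$$t-1-\log t\le(t-1)^2\qquad\text{for }t\ge\tfrac12,\tag{4}$$
condition (3) implies Assumption 1 with $\delta=\eta^2n$.

For convex $f$, condition (3) gives $\operatorname{tr}\nabla^2f\le\Lambda/(1-\eta)$, so varying weights cost at most a factor of two. For non-convex $f$ the cost turns out to be exponential.

### 2.2 Complexity bounds

Table 1 summarizes the results.

| Assumption on $f$ | Upper bound | Lower bound | Theorem |
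|---|---|---|---|
| Weights within divergence $\delta$ | $e^{C(1+\delta)}K$ | $\max\{e^{c\delta},cK\}$ | 1, 4 |
| Coordinate weights within $1\pm\eta$ | $e^{C(1+\eta^2n)}K$ | $\max\{e^{c\eta^2n},cK\}$ | 1, 4 |
| Divergence $\delta$, $\lambda$-gradient dominated | $e^{C(1+\delta)}\frac\Lambda\lambda\log\frac{r_0}\epsilon$ | – | 2 |

*Table 1: Number of queries, with $K=\Lambda r_0/\epsilon^2\ge C$. Theorem 4 gives the parameter ranges of the lower bounds. The term $cK$ is due to Zhou, Liu and Suzuki (2026).*

The answer resembles the $e^{\mathrm{KL}}$ sample size of Monte Carlo importance sampling (Chatterjee and Diaconis 2018), although we do not use that result.

### 2.3 Techniques

The usual proof for STP expands $f$ around the iterate, but Assumption 1 gives no control of the remainder. We instead touch the graph of $f$ from below by a moving paraboloid and measure the set of contact points. This is the Alexandrov–Bakelman–Pucci method behind the Krylov–Safonov theory; see Tso (1985), Caffarelli and Cabré (1995) and Savin (2007). The passage to a much deeper point when an estimate fails is also familiar from that theory.

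What we add is a Gaussian form of the contact estimate, with constant $e^{O(1+\delta)}$ and no other dependence on $n$. We then show that Cauchy tails are heavy enough to exploit the deeper points. Cauchy steps themselves are an old heuristic (Szu and Hartley 1987).

The lower bound uses a chain of hidden stages, as in Carmon et al. (2020), and a hidden planar path, as in Vavasis (1993) and Hollender and Zampetakis (2023). The new ingredient is a rapidly oscillating chain whose weighted curvature is very negative until its last stage. This negative curvature pays for an otherwise inadmissible hard function.

## 3 Non-Convex Case

All proofs are in the appendix. We write $C_0$ for the absolute constant of Lemma 3.

**Theorem 1.** *Let $\epsilon>0$, and let (2) hold on the level set $\{f\le f(x_0)+\epsilon^2/\Lambda\}$. Run Algorithm 1 with $\alpha_k=\epsilon/(16\Lambda)$. Let $\tau$ be the number of iterations up to and including the first one in which $x_k+\alpha_ks_k$ is $\epsilon$-stationary. Then*
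$$\mathbb E\,\tau\le e^{C_0(1+\delta)}\Big(1+\frac{\Lambda r_0}{\epsilon^2}\Big).$$

The method needs neither $\delta$ nor $A(x)$. As in Carmon et al. (2020), we count queries until a stationary point is evaluated. The theorem does not say how to recognize that point from comparisons. A gradient oracle recognizes it at no extra cost.

**Importance sampling.** For $\Sigma=\operatorname{diag}(p_i/v_i^2)$, Jensen's inequality gives $\|g\|_\Sigma\ge\min_i(p_i/v_i)\|g\|_1$. With $\delta=0$ and $\Lambda=\sum_ip_iL_i/v_i^2$, Theorem 1 therefore has the same order as Theorem 1 of Bibi et al. That order persists as long as $\delta=O(1)$. Here are two such cases.

**Corollary 1.** *Let $\Sigma=I$. Suppose that (3) holds with $\eta\le\min\{\frac12,n^{-1/2}\}$, or that*
$$\operatorname{tr}\nabla^2f(x)\le\Lambda+\tfrac12\|\nabla^2f(x)\|_F\qquad\text{for all }x.$$
*Then $\mathbb E\,\tau\le C(1+\Lambda r_0/\epsilon^2)$.*

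## 4 Gradient Dominated Case

Under the following condition, the guarantee applies to the iterates themselves.

**Assumption 2.** For some $0<\lambda\le\Lambda$ and all $x$, we have $\|\nabla f(x)\|_\Sigma^2\ge2\lambda(f(x)-f_*)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and choose $\alpha_k=\sqrt{\lambda(f(x_k)-f_*)}/(16\Lambda)$. If*
$$k\ge3e^{C_0(1+\delta)}\,\frac\Lambda\lambda\,\log\frac{r_0}\epsilon,$$
*then $\mathbb E[f(x_k)-f_*]\le\epsilon$.*

This stepsize uses $f_*$, as do some of the stepsizes in the appendix of Bibi et al.

## 5 Lower Bounds

A *local oracle* may reveal anything determined by the restriction of $f$ to arbitrarily small neighborhoods of the query point. This includes the value and all derivatives.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda,r>0$, $0<\eta\le\frac12$ and $m\le n$, with $\eta^2m\ge C\log(1/\eta)$. For every randomized algorithm with a local oracle there is $f\in C^\infty(\mathbb R^n)$ such that:*

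1. *$f$ depends only on $m$ coordinates, satisfies (3), and has $f(x_0)-f_*\le r$;*
2. *with probability at least $3/4$, each of the first $\lfloor e^{c\eta^2m}\rfloor$ queries has $\|\nabla f\|>\sqrt{\Lambda r}/28$.*

The ideal weights $1-\eta\operatorname{sign}\partial_{ii}f(x)$ are local information. Hence no scheme for learning the weights can avoid this bound, and neither can an algorithm that receives them exactly at every query.

Fix $\Lambda,r,\epsilon$ and put $K=\Lambda r/\epsilon^2$. Consider randomized algorithms with value and gradient queries. Let $\mathsf N_\delta$ be the least number of queries with which some such algorithm evaluates an $\epsilon$-stationary point with probability at least $1/2$, for every $f$ that satisfies Assumption 1 and $r_0\le r$. Define $\mathsf N'_\eta$ in the same way with (3) in place of Assumption 1.

**Theorem 4.** *Let $n\ge7$ and $K\ge C$. If $C\le\delta\le n$, then*
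$$\max\{e^{c\delta},\,cK\}\le\mathsf N_\delta\le e^{C\delta}K.$$
*If $0<\eta\le\frac12$ and $\eta^2n\ge C\log(1/\eta)$, then*
$$\max\{e^{c\eta^2n},\,cK\}\le\mathsf N'_\eta\le e^{C\eta^2n}K.$$
*For fixed $K$ and a sequence $\eta=\eta_n\le\frac12$, the complexity $\mathsf N'_\eta$ is bounded by a polynomial in $n$ if and only if $\eta_n=O(\sqrt{\log n/n})$.*

Thus $\log\mathsf N_\delta=\Theta(\delta+\log K)$. The upper bounds use only comparisons.

## 6 Conclusion

Letting the importance weights move within divergence $\delta$ costs $e^{\Theta(\delta)}$. A comparison method that never adapts its weights attains this order in the exponent, and knowing the local weights does not improve it.

Two gaps remain. The lower bound is the maximum of $e^{c\delta}$ and $cK$, and we do not know whether their product is necessary when $K$ is much larger than $e^{C\delta}$. The constants in the exponents are also far apart. The proof gives $C_0=4400$, so our bounds describe growth rates rather than practical iteration counts.

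## References

- Bergou, E. H.; Gorbunov, E.; and Richtárik, P. 2020. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.* 30.
- Bibi, A.; Bergou, E. H.; Sener, O.; Ghanem, B.; and Richtárik, P. 2020. A stochastic derivative-free optimization method with importance sampling: Theory and learning to control. *AAAI*. arXiv:1902.01272.
- Caffarelli, L., and Cabré, X. 1995. *Fully Nonlinear Elliptic Equations*. AMS.
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.* 184.
- Chatterjee, S., and Diaconis, P. 2018. The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Hollender, A., and Zampetakis, M. 2023. The computational complexity of finding stationary points in non-convex optimization. *COLT*.
- Malladi, S., et al. 2023. Fine-tuning language models with just forward passes. *NeurIPS*.
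- Matyas, J. 1965. Random optimization. *Autom. Remote Control* 26.
- Nesterov, Y., and Spokoiny, V. 2017. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17.
- Peng, Y.; Tang, Z.; and Jia, W. 2026. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.
- *Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions.* 2026. arXiv:2612.06907.
- Savin, O. 2007. Small perturbation solutions for elliptic equations. *Comm. PDE* 32.
- Szu, H., and Hartley, R. 1987. Fast simulated annealing. *Phys. Lett. A* 122.
- Tso, K. 1985. On an Aleksandrov–Bakel'man type maximum principle for second-order parabolic equations. *Comm. PDE* 10.
- Vavasis, S. 1993. Black-box complexity of local minimization. *SIAM J. Optim.* 3.
- Yue, P.; Yang, L.; Fang, C.; and Lin, Z. 2023. Zeroth-order optimization with weak dimension dependency. *COLT*.
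- Zhou, H.; Liu, C.; and Suzuki, T. 2026. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

## Appendix A: Preliminaries

Put $\rho=1+\delta$. Lemmas 1 and 2 assume $\Lambda=1$, which is achieved by dividing $f$ by $\Lambda$.

Fix $x\in\mathbb R^n$ and $\kappa>0$. For $\sigma>0$ and $z\in\mathbb R^n$ define
$$V(\sigma,z)=\min_w\Big\{f(x+\sigma w)-f(x)+\frac{\sigma}{2\kappa}\|w-z\|^2\Big\}.$$
Since $f$ is bounded below, minimizers exist and are bounded locally uniformly in $(\sigma,z)$. Let $w(\sigma,z)$ be the lexicographically smallest minimizer, which is a Borel function. Set
$$\ell(\sigma,z)=\tfrac12\big(\|z\|^2-\|w(\sigma,z)\|^2\big).$$
The optimality conditions at $w=w(\sigma,z)$ are
$$z=w+\kappa\nabla f(x+\sigma w),\qquad I+\kappa\sigma\nabla^2f(x+\sigma w)\succeq0.\tag{5}$$
In particular,
$$V(\sigma,z)=f(x+\sigma w)-f(x)+\frac{\kappa\sigma}2\|\nabla f(x+\sigma w)\|^2.\tag{6}$$

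In the variable $u=\sigma w$, the function being minimized is
$$f(x+u)-f(x)+\frac1{2\kappa}\Big(\frac{\|u\|^2}\sigma-2\langle u,z\rangle+\sigma\|z\|^2\Big).$$
Hence $V(\cdot,z)$ is locally Lipschitz on $(0,\infty)$. With $u$ fixed at a minimizer, this expression touches $V(\cdot,z)$ from above, so their derivatives agree wherever $V(\cdot,z)$ is differentiable. Also $V(\sigma,z)\le f(x+\sigma z)-f(x)$. Thus, for each $z$,
$$\kappa\,\partial_\sigma V(\sigma,z)=\ell(\sigma,z)\ \text{ for a.e. }\sigma,\qquad\limsup_{\sigma\downarrow0}V(\sigma,z)\le0.\tag{7}$$

The next lemma is the only place where (2) is used.

**Lemma 1.** *Let $S$ be a Borel set on which (2) holds. Then, for every $\sigma>0$,*
$$\mathbb E\big[e^{\ell(\sigma,Z)}\,\mathbf 1\{x+\sigma w(\sigma,Z)\in S\}\big]\le e^{\delta+\kappa\sigma}\,\mathbb P(x+\sigma Z\in S).$$

*Proof.* Consider the $C^1$ map $\Psi(w)=w+\kappa\nabla f(x+\sigma w)$. Its Jacobian matrix is $H(w)=I+\kappa\sigma\nabla^2f(x+\sigma w)$. Let
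$$W=\{w:\ x+\sigma w\in S,\ H(w)\succeq0\}.$$
For $w\in W$, put $A=A(x+\sigma w)$ and apply $\log t\le t-1$ to the eigenvalues of $A^{1/2}HA^{1/2}$. This gives
$$\log\det H\le\operatorname{tr}(AH)-n-\log\det A=D(A\|I)+\kappa\sigma\operatorname{tr}(A\nabla^2f)\le\delta+\kappa\sigma.$$

Let $\varphi$ be the standard Gaussian density. Then $e^{\ell(\sigma,z)}\varphi(z)=\varphi(w(\sigma,z))$. By (5), if $x+\sigma w(\sigma,z)\in S$, then $w(\sigma,z)\in W\cap\Psi^{-1}(z)$. By the area formula, the expectation in the lemma is at most
$$\int\sum_{w\in W\cap\Psi^{-1}(z)}\varphi(w)\,dz=\int_W\varphi(w)\det H(w)\,dw\le e^{\delta+\kappa\sigma}\,\mathbb P(x+\sigma Z\in S).\qquad\square$$

For $h>0$ define
$$S(x,h)=\Big\{u:\ f(u)+\frac\rho4\|\nabla f(u)\|^2\le f(x)+\frac h2\Big\}.$$

**Lemma 2.** *Let $h>0$ and $a=\sqrt h/4$, and let (2) hold on $\{f\le f(x)+h/2\}$. Then at least one of the following is true.*

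(i) $\displaystyle\frac2a\int_{a/2}^a\mathbb P\big(x+\sigma Z\in S(x,h)\big)\,d\sigma\ge\frac12e^{-2066\rho}$.

(ii) *With probability at least $1/4$ over $Z$, some point $x'$ satisfies*
$$f(x')+\frac{\|x'-x-aZ\|^2}{2\rho}\le f(x)-64h.$$

*Proof.* Take $\kappa=\rho/a$. Then (ii) says that $\mathbb P(V(a,Z)\le-64h)\ge1/4$. For $\sigma\le a$ we have $\delta+\kappa\sigma\le2\rho-1$.

We first bound $V$ from above. By (6), $V<h/2$ implies $f(x+\sigma w)<f(x)+h/2$. Use $t_+\le\log(1+e^t)$, Jensen's inequality and Lemma 1 to get, for $\sigma\le a$,
$$\mathbb E\big[\ell_+\mathbf 1\{V<h/2\}\big]\le\log\Big(1+\mathbb E\big[e^\ell\,\mathbf 1\{V<h/2\}\big]\Big)\le\log(1+e^{2\rho-1})\le2\rho.$$
By (7), for every $\sigma\le a$,
$$\min\{V(\sigma,Z),h/2\}\le Y:=\frac1\kappa\int_0^a\ell(t,Z)_+\,\mathbf 1\{V(t,Z)<h/2\}\,dt.$$
We have $\mathbb EY\le2\rho a/\kappa=2a^2=h/8$. So $Y<h/2$ with probability at least $3/4$.

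Suppose that (ii) fails. Then the event
$$\mathcal E=\{Y<h/2,\ V(a,Z)>-64h\}$$
has probability at least $1/2$. On $\mathcal E$ we have $V(\sigma,Z)<h/2$ for all $\sigma\le a$. For $\sigma\in[a/2,a]$ we also have $\kappa\sigma/2\ge\rho/4$, so (6) gives $x+\sigma w(\sigma,Z)\in S(x,h)$. Moreover, by (7), on $\mathcal E$,
$$\frac2a\int_{a/2}^a\ell\,d\sigma=\frac{2\rho}{a^2}\big(V(a,Z)-V(a/2,Z)\big)\ge-\frac{2\rho}{a^2}\cdot64.5\,h=-2064\rho.$$
Jensen's inequality in $\sigma$ and Lemma 1 now give
$$\frac12e^{-2064\rho}\le\frac2a\int_{a/2}^a\mathbb E\big[e^\ell\mathbf 1_{\mathcal E}\big]\,d\sigma\le e^{2\rho}\,\frac2a\int_{a/2}^a\mathbb P\big(x+\sigma Z\in S(x,h)\big)\,d\sigma.$$
This is (i). $\square$

The following key lemma replaces the usual descent inequality.

**Lemma 3.** *Let $\bar x\in\mathbb R^n$ and $\epsilon>0$, and let (2) hold on $\{f\le f(\bar x)+\epsilon^2/\Lambda\}$. Let $x_+=\bar x+\alpha s$, where $\alpha=\epsilon/(16\Lambda)$ and $s$ is a direction drawn as in Algorithm 1. With $C_0=4400$,*
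$$\mathbb E\big(f(\bar x)-f(x_+)\big)_++\frac{\epsilon^2}\Lambda\,\mathbb P\big(\|\nabla f(x_+)\|\le\epsilon\big)\ge e^{-C_0\rho}\,\frac{\epsilon^2}\Lambda.$$

*Proof.* Dividing $f$ and $\epsilon$ by $\Lambda$, we may assume $\Lambda=1$. Define
$$R(u)=(f(\bar x)-f(u))_++\epsilon^2\,\mathbf 1\{\|\nabla f(u)\|\le\epsilon\},$$
$$P_tR(y)=\mathbb ER(y+\sqrt t\,Z),\qquad J(y,h)=\int_{h/64}^\infty t^{-3/2}P_tR(y)\,dt.$$

Put $h_0=\epsilon^2/4$. Call a triple $(y,x,h)$ *admissible* if it equals $(\bar x,\bar x,h_0)$, or if
$$h=f(\bar x)-f(x)>0\quad\text{and}\quad\|x-y\|^2\le4\rho h.$$
For every admissible triple, $f(x)\le f(\bar x)$, $\|x-y\|^2\le4\rho h$, and Lemma 2 applies to $(x,h)$. We also have
$$R\ge h/2\quad\text{on }S(x,h).\tag{8}$$
For triples of the second kind, (8) is immediate. For $(\bar x,\bar x,h_0)$, take $u\in S(\bar x,h_0)$. If $u$ is $\epsilon$-stationary, then $R(u)\ge\epsilon^2$. Otherwise $f(\bar x)-f(u)\ge\epsilon^2/4-h_0/2=h_0/2$.

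We claim that every admissible triple satisfies
$$J(y,h)\ge q\sqrt h,\qquad q=\tfrac12e^{-4388\rho}.\tag{9}$$

*Case (i) of Lemma 2.* Write $S=S(x,h)$. For $\sigma\ge a/2$ we have $\|x-y\|^2/\sigma^2\le256\rho$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P(y+\sigma Z\in S)\ge e^{-256\rho}\,\mathbb P(x+\sigma Z\in S)^2.$$
By Jensen's inequality, the average of the left side over $\sigma\in[a/2,a]$ is at least $q/2$. Substituting $t=\sigma^2$ and using (8), we obtain
$$J(y,h)\ge\frac h2\int_{a/2}^a\frac2{\sigma^2}\,\mathbb P(y+\sigma Z\in S)\,d\sigma\ge\frac h{2a}\cdot\frac q2=q\sqrt h.$$

*Case (ii) of Lemma 2.* On the event in (ii), put $y'=y+aZ$ and $h'=f(\bar x)-f(x')$. Then $h'\ge64h$ and $\|x'-x-aZ\|^2\le2\rho h'$. Hence
$$\|x'-y'\|\le\sqrt{2\rho h'}+2\sqrt{\rho h}\le2\sqrt{\rho h'},$$
so $(y',x',h')$ is admissible. Suppose that (9) holds for all these triples. The semigroup property of $P_t$ gives
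$$J(y,h)\ge\int_{a^2}^\infty t^{-3/2}P_tR(y)\,dt=\mathbb E\int_0^\infty(t+a^2)^{-3/2}P_tR(y+aZ)\,dt.$$
For $t\ge h'/64\ge16a^2$ we have $(t+a^2)^{-3/2}\ge\frac12t^{-3/2}$. So, with probability at least $1/4$, the inner integral is at least $\frac12q\sqrt{h'}\ge4q\sqrt h$. This gives (9).

In case (ii) we always have $64h\le h'\le f(\bar x)-f_*$. So that case cannot occur when $64h>f(\bar x)-f_*$. Induction on $j\ge0$ now proves (9) for all admissible triples with $64^{j+1}h>f(\bar x)-f_*$, which proves the claim.

Finally, $\alpha s=\sqrt t\,Z$, where $t=\alpha^2/\zeta^2$ is independent of $Z$ and has density
$$\frac{\alpha}{\sqrt{2\pi}}\,t^{-3/2}e^{-\alpha^2/(2t)}.$$
This density is at least $\frac\alpha5t^{-3/2}$ for $t\ge\alpha^2=h_0/64$. Therefore
$$\mathbb ER(x_+)\ge\frac\alpha5J(\bar x,h_0)\ge\frac{q\epsilon^2}{160}\ge e^{-4400\rho}\epsilon^2.\qquad\square$$

## Appendix B: Non-Convex Case

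*Proof of Theorem 1.* Since $f(x_k)\le f(x_0)$, Lemma 3 applies at every iterate. Also
$$f(x_k)-f(x_{k+1})\ge\big(f(x_k)-f(x_k+\alpha_ks_k)\big)_+.$$
The event $\{\tau>k\}$ is determined by the first $k$ iterations. Hence
$$e^{-C_0\rho}\,\frac{\epsilon^2}\Lambda\,\mathbb P(\tau>k)\le\mathbb E[f(x_k)-f(x_{k+1})]+\frac{\epsilon^2}\Lambda\,\mathbb P(\tau=k+1).$$
Summing over $k\ge0$ gives $e^{-C_0\rho}(\epsilon^2/\Lambda)\,\mathbb E\tau\le r_0+\epsilon^2/\Lambda$. $\square$

*Proof of Corollary 1.* In the first case, $\delta=\eta^2n\le1$. In the second case, take $A=I-\nabla^2f/(2\|\nabla^2f\|_F)$, or $A=I$ where the Hessian vanishes. Then $\operatorname{tr}(A\nabla^2f)\le\Lambda$ and $A\succeq\frac12I$. By (4), $D(A\|I)\le\|A-I\|_F^2\le\frac14$. $\square$

## Appendix C: Gradient Dominated Case

*Proof of Theorem 2.* Condition on $x_k$ and let $r=f(x_k)-f_*$. We may assume $r>0$. Apply Lemma 3 with accuracy $\sqrt{\lambda r}$.

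By Assumption 2, a point $u$ with $\|\nabla f(u)\|^2\le\lambda r$ satisfies $f(x_k)-f(u)\ge r/2\ge\lambda r/(2\Lambda)$. So the second term in Lemma 3 is at most twice the first. It follows that
$$\mathbb E[f(x_{k+1})-f_*\mid x_k]\le\Big(1-\frac{\lambda}{3\Lambda}e^{-C_0\rho}\Big)r.$$
Iterating proves the theorem. $\square$

## Appendix D: Lower Bounds

For a symmetric matrix $H$ define
$$\mathcal M(H)=\sum_iH_{ii}-\eta\sum_i|H_{ii}|=\min_{|a_i-1|\le\eta}\sum_ia_iH_{ii}.$$
Condition (3) reads $\mathcal M(\nabla^2f)\le\Lambda$. The map $\mathcal M$ is positively homogeneous, monotone in the semidefinite order, and additive over blocks of coordinates. It also satisfies
$$\mathcal M(H+H')\le\mathcal M(H)+2\sum_i|H'_{ii}|,\qquad\mathcal M(H-\xi\xi^\top)\le\mathcal M(H)-\tfrac12\|\xi\|^2.\tag{10}$$

Set
$$N=\lfloor m/2\rfloor-1,\quad b=\frac\eta{30},\quad\nu=\frac{Nb}8,\quad E=e^{\nu b},\quad T=\lfloor E^{1/4}\rfloor.$$
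Then $E\ge e^{c\eta^2m}$. By taking $C$ in Theorem 3 large, we may assume that $bE$, and hence $E$ and $T$, exceed any absolute constant. In particular, $\nu\ge1$, $T\ge20$, $E\ge8T+5$ and $E^{-2}\le b$.

The hard function has variables $z\in\mathbb R^N\times\mathbb R^N$ and $v\in\mathbb R^2$. We take $x_0=0$.

### D.1 A smooth minimum

Fix a smooth even probability density $\omega$ that is supported in $[-1,1]$ and nonincreasing on $[0,1]$. For $\theta>0$ let $\omega_\theta(t)=\omega(t/\theta)/\theta$, and let $\pi_\theta$ be the convolution of $\omega_\theta$ with $t\mapsto t_+$. Define
$$\operatorname{smin}_\theta(U,U')=U-\pi_\theta(U-U').$$
This function lies between $\min\{U,U'\}-\theta$ and $\min\{U,U'\}$. It equals $\min\{U,U'\}$ where $|U-U'|\ge\theta$. Its Hessian is
$$(1-p)\nabla^2U+p\nabla^2U'-\omega_\theta(U-U')\,\xi\xi^\top,\tag{11}$$
where $p=\pi_\theta'(U-U')\in[0,1]$ and $\xi=\nabla U-\nabla U'$.

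**Lemma 4.** *Let $U,U'$ be smooth and $2\pi$-periodic in each variable. There are $\beta,\theta\in(0,1)$ such that, at every point,*
$$\mathcal M\big(\nabla^2\operatorname{smin}_\theta(U,U'+\beta)\big)\le\max\{\mathcal M(\nabla^2U),\mathcal M(\nabla^2U')\}.$$

*Proof.* By Sard's theorem, choose a regular value $\beta\in(0,1)$ of $U-U'$. Write $t=U-U'-\beta$. By compactness of the torus, there is $\xi_0>0$ such that, for all small $\theta$, we have $\|\xi\|\ge\xi_0$ wherever $|t|\le\theta$. Let $B=\max\sum_i|\partial_{ii}(U-U')|$.

The monotonicity of $\omega$ gives $\min\{p,1-p\}\le\theta\,\omega_\theta(t)$. If $p\le\frac12$, then (10) and (11) bound the left side in the lemma by
$$\mathcal M(\nabla^2U)+\omega_\theta(t)\big(2\theta B-\xi_0^2/2\big).$$
This is at most $\mathcal M(\nabla^2U)$ for small $\theta$. The case $p\ge\frac12$ is symmetric. $\square$

### D.2 A chain with negative weighted curvature

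Let $k(t)=\cos t+\frac\eta6\cos2t$. Then $|k|\le2$, $k'^2\le2$ and $-k''=k+\frac\eta2\cos2t$. Using $\cos2t\le2|\cos t|-1$ and $|k''|\ge|\cos t|-\frac{2\eta}3$, we get
$$-k''-\eta|k''|\le k-\frac\eta2+\frac{2\eta^2}3\le k-5b.$$

Draw independent phases $\phi_{j,i}$ uniformly from $\{0,2\pi/3,4\pi/3\}$, for $j\le T$ and $i\le N$. Write $\phi_j=(\phi_{j,i})_i$. Let $z^{(j)}$ be the first block of $z$ for odd $j$ and the second block for even $j$. Define
$$y_j(z)=\frac1N\sum_{i=1}^Nk\big(z_i^{(j)}+\phi_{j,i}\big).$$
Then $|y_j|\le2$, $\|\nabla y_j\|^2\le2/N$ and
$$\mathcal M(-\nabla^2y_j)\le y_j-5b.\tag{12}$$
For fixed $z$, the summands are independent and have mean zero. Hoeffding's inequality gives
$$\mathbb P(y_j(z)>b)\le e^{-Nb^2/8}=1/E.\tag{13}$$

Let $Q_j=e^{\nu(2b-y_j)}$. Its Hessian is $\nu Q_j(-\nabla^2y_j+\nu\nabla y_j\nabla y_j^\top)$. By (10), (12) and $4\nu/N\le b$, we have $\mathcal M(\nabla^2Q_j)\le\nu Q_j(y_j-4b)$. Since $te^{-t}\le1$, it follows that
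$$\mathcal M(\nabla^2Q_j)\le E^{-2}\ \text{ everywhere},\qquad\mathcal M(\nabla^2Q_j)\le-b\ \text{ on }\{y_j\le2b\}.\tag{14}$$

Define
$$f_j=Q_j-y_{j+1}-8j\quad(1\le j<T),\qquad f_T=Q_T-8T,$$
$$F_0=-y_1,\qquad F_j=\operatorname{smin}_{\theta_j}(F_{j-1},f_j+\beta_j),\qquad F=F_T.$$
Here $\beta_j,\theta_j$ are chosen by Lemma 4 as functions of the pair $(F_{j-1},f_j)$. Thus $F_{j-1}$ depends only on $\phi_1,\dots,\phi_j$.

**Lemma 5.** *For every choice of phases the following hold.*

(a) *$-8j-3\le F_j\le2$ for $0\le j\le T$.*

(b) *If $y_i(z)\le b$ for all $i\ge j$, then $F=F_{j-1}$ near $z$.*

(c) *On $\{y_T\le2b\}$ we have $\mathcal M(\nabla^2F)\le-b$.*

(d) *On $\{y_T\ge2b\}$ we have $\mathcal M(\nabla^2F)\le E^{-2}$ and $F\le-7T$.*

*Proof.* Part (a) follows by induction from $f_j\ge-8j-2$.

If $y_j\le b$, then $f_j\ge E-2-8T\ge3\ge F_{j-1}+1$. So $F_j=F_{j-1}$ nearby, which proves (b).

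If $y_j\ge2b$, then $f_j+\beta_j\le-8j+4\le F_{j-1}-1$. So $F_j=f_j+\beta_j$ nearby. Taking $j=T$ and using (14) proves (d).

For (c), we show by induction that, for $0\le j<T$,
$$\mathcal M(\nabla^2F_j)\le-b\quad\text{on }\{y_{j+1}\le2b\}.\tag{15}$$
For $j=0$ this follows from (12). Let $j\ge1$ and take a point with $y_{j+1}\le2b$. The functions $Q_j$ and $y_{j+1}$ use different blocks, so (12) and (14) give
$$\mathcal M(\nabla^2f_j)\le E^{-2}-3b\le-b.$$
If $y_j\ge2b$, then $F_j=f_j+\beta_j$ nearby and (15) follows. Otherwise $\mathcal M(\nabla^2F_{j-1})\le-b$ by induction, and Lemma 4 gives (15).

Finally, (15) for $j=T-1$, (14) for $j=T$ and Lemma 4 give (c). $\square$

### D.3 A planar function with hidden stationary points

The function $F$ has stationary points that may be easy to find. We mask them with a function of two further variables. Put $\mu=1/(200T)$ and $\psi(t)=\sqrt{\mu^2+t^2}$, and choose three smooth functions.

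- **Path.** Let $\gamma_0=0$, and draw $\gamma_1,\dots,\gamma_T$ uniformly from $[0,1/20]$, independently of each other and of the phases. Set $\gamma(t)=0$ for $t\le1$ and $\gamma(t)=\gamma_T$ for $t\ge T+1$. On $[j,j+1]$, interpolate from $\gamma_{j-1}$ to $\gamma_j$ by a fixed smooth monotone step that has slope at most $2$ and is constant near the endpoints. Then $|\gamma'|\le1/10$.
- **Depth.** Let $d=0$ on $(-\infty,-2]$, let $d'=4$ on $[-1,T+2]$, and let $d$ be constant on $[T+3,\infty)$. Require $0\le d'\le4$ and $|d''|\le C$ everywhere.
- **Profile.** Let $\chi$ be a fixed even function with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$ and $\chi'<0$ on $(1,2)$.

Define
$$g(v)=\psi(v_1)+\psi(v_2)-d(v_1)X(v),\qquad X(v)=\chi\Big(\frac{v_2-\gamma(v_1)}\mu\Big).$$

**Lemma 6.** *If $v_1\le T+2$ or $X(v)=0$, then $\|\nabla g(v)\|>1/2$.*

*Proof.* If $v_1\le-\mu$, then $\gamma$ vanishes near $v_1$ and $\partial_1g\le\psi'(v_1)\le-1/\sqrt2$.

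Now let $v_1>-\mu$, so that $d(v_1)\ge1$. The derivative along the path is
$$g^\flat:=\partial_1g+\gamma'(v_1)\,\partial_2g=\psi'(v_1)+\gamma'(v_1)\psi'(v_2)-d'(v_1)X,$$
and $|g^\flat|\le1.005\,\|\nabla g\|$. There are four cases.

1. If $X\ge1/2$, then $v_1\le T+2$ and $g^\flat\le1.1-2=-0.9$.
2. If $1/40\le X\le1/2$, then $|\chi'|\ge c$ at the relevant argument. So $|\partial_2g|\ge c/\mu-1\ge1$, because $T$ is large.
3. If $X\le1/40$ and $v_1\ge\mu$, then $g^\flat\ge1/\sqrt2-0.1-0.1>0.507$.
4. If $X\le1/40$ and $|v_1|<\mu$, then $\gamma(v_1)=0$ and $|v_2|>\mu$. Neither term of $\partial_2g=\psi'(v_2)-d(v_1)\chi'(v_2/\mu)/\mu$ has the opposite sign to $v_2$. So $|\partial_2g|\ge1/\sqrt2$. $\square$

### D.4 Proof of Theorem 3

**The instance.** Put
$$\Phi(z)=\frac{F(E\sqrt T\,z)}T,\qquad G(v)=\frac{g(Tv)}T,\qquad G_0(v)=\sqrt{1+v_1^2}+\sqrt{1+v_2^2}.$$
By Lemma 5(a), $-9\le\Phi\le1$. Since $0\le d\le5T$, we have $G\ge-5$ and $-2\le G_0-G\le7$. Since $d=O(T)$ and $1/\mu=O(T)$, the entries of $\nabla^2G$ are $O(T^4)=O(E)$. Define
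$$f=\operatorname{smin}_{1/2}(U,U'),\qquad U=\Phi(z)+G(v),\qquad U'=4\Phi(z)+9+G_0(v).$$
We have $U'-U=3\Phi+9+G_0-G$. Therefore
$$f=U\text{ near points with }\Phi\ge-2,\qquad f=U'\text{ near points with }\Phi\le-7.\tag{16}$$
Moreover, $f(0)\le2$ and $f\ge-26$. So the initial gap is at most $32$.

**Curvature.** By (11), $\nabla^2f$ is bounded above by the block diagonal matrix with blocks
$$(1+3p)E^2\,\nabla^2F\qquad\text{and}\qquad(1-p)\nabla^2G+p\nabla^2G_0.$$
Here and in the next two statements, $F$ and $y_T$ are evaluated at $E\sqrt Tz$.

- Where $y_T\le2b$, Lemma 5(c) gives $\mathcal M(\nabla^2f)\le-bE^2+O(E)\le0$, because $bE$ is large.
- Where $y_T\ge2b$, Lemma 5(d) and (16) give $f=U'$ nearby, and $\mathcal M(\nabla^2f)\le4+2=6$.

So $f$ satisfies (3) with $\Lambda=6$.

**Queries.** Fix the random seed of the algorithm. We simulate $\lfloor T/8\rfloor$ queries, answering the $j$th query $(z,v)$ with the local data of
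$$\frac{F_{j-1}(E\sqrt Tz)}T+\begin{cases}G(v),&Tv_1\le j+1,\\[2pt] \big(\psi(Tv_1)+\psi(Tv_2)\big)/T,&Tv_1>j+1.\end{cases}$$
The branch is selected by the query point. This answer depends only on the pairs $(\phi_i,\gamma_i)$ with $i\le j$. Hence the $j$th simulated query is independent of the pairs with $i\ge j$.

Call the $j$th query *ordinary* if both of the following hold:

1. $y_i(E\sqrt Tz)\le b$ for all $i\ge j$;
2. $Tv_1\le j+1$ or $|Tv_2-\gamma(Tv_1)|>2\mu$.

By (13), the first condition fails with probability at most $T/E$.

For $t>j+1$, the value $\gamma(t)$ is either $\gamma_T$ or a convex combination of two of the $\gamma_i$ with $i\ge j$. One of the coefficients is at least $1/2$. So, given the query, $\gamma(Tv_1)$ has density at most $40$ when $Tv_1>j+1$. The second condition therefore fails with probability at most $160\mu$.

Thus all simulated queries are ordinary, except with probability at most
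$$\frac T8\Big(\frac TE+160\mu\Big)=\frac{T^2}{8E}+\frac1{10}\le\frac14.$$

At an ordinary $j$th query, Lemma 5(b) gives $F=F_{j-1}$ nearby. Lemma 5(a) then gives $\Phi\ge-1$, so $f=U$ nearby by (16). Together with the second condition, this shows that the simulated answer is the true answer. Lemma 6 gives $\|\nabla f\|\ge\|\nabla G\|>1/2$ at that query.

So, with probability at least $3/4$, the real and simulated runs coincide and all $\lfloor T/8\rfloor$ queries have gradient norm above $1/2$. Averaging over the seed and the instance gives one fixed instance for which this holds with probability at least $3/4$ over the seed. Also $T/8\ge E^{1/5}\ge e^{c\eta^2m}$ for a suitable $c$.

**Scaling.** Replace $f(x)$ by $\frac r{32}f(\varsigma x)$, where $\varsigma^2=32\Lambda/(6r)$. The gap is then at most $r$, and (3) holds with constant $\Lambda$. The gradient threshold becomes $\sqrt{\Lambda r/768}>\sqrt{\Lambda r}/28$. $\square$

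### D.5 Proof of Theorem 4

The upper bounds follow from Theorem 1 and Markov's inequality, since each iteration evaluates two new points.

For the exponential lower bound on $\mathsf N'_\eta$, apply Theorem 3 with $m=n$. For $\mathsf N_\delta$, apply it with $\eta=\frac12$ and $m=\lfloor\delta\rfloor$. The ideal weights equal $1$ on the unused coordinates, so (4) gives $D(A(x)\|I)\le m/4\le\delta$.

For the term $cK$ we use Corollary 8 of Zhou, Liu and Suzuki (2026), in dimension seven and with Lipschitz gradients. It gives absolute constants $c_1,\epsilon_1>0$ with the following property. For $\epsilon'\le\epsilon_1\sqrt{Lr}$, a randomized algorithm with value and gradient queries needs at least $c_1Lr/\epsilon'^2$ queries to return, with probability at least $1/2$, a point of gradient norm below $\epsilon'$ on every function with $L$-Lipschitz gradient and initial gap at most $r$. Their hard functions are $C^2$ by their Lemma 5.

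Take $L=\Lambda/7$ and $\epsilon'=2\epsilon$, and extend these functions to $\mathbb R^n$ by ignoring the other coordinates. They satisfy $\operatorname{tr}\nabla^2f\le\Lambda$, so they belong to both of our classes. An algorithm that evaluates an $\epsilon$-stationary point can recognize and return it. This gives the bound $cK$.

For the last statement, if $\eta_n^2n=O(\log n)$, then Theorem 1 gives a polynomial bound. Otherwise $\eta_n^2n/\log n\to\infty$ along a subsequence. On that subsequence, eventually $\log(1/\eta_n)\le\log n$, so Theorem 3 applies and gives $\mathsf N'_{\eta_n}\ge e^{c\eta_n^2n}$. This exceeds every fixed power of $n$. $\square$
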